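# HIGHER-ORDER STABILITY OF THE NC-PROXIMAL AVERAGE: SMOOTHNESS IN THE VARIABLE IMPLIES SMOOTHNESS IN THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare [SIAM J. Optim., 20 (2009), pp. 650–666] introduced the NC-proximal average of two nonconvex functions. Under Lipschitz conditions on their proximal point mappings, he proved that its gradient is locally Lipschitz in the variable and in the weight. We extend this stability theorem to derivatives of every order. We allow any finite family of proper, lower semicontinuous, prox-bounded functions on $\mathbb R^n$, any prox-parameter above their thresholds, and any strictly positive weights. The integral of the gradient against a test function is always a $C^\infty$ function of the weights, and we find the optimal order of the corresponding estimate. If the average is $C^k$, $C^\infty$, or analytic in the variable on an open set, for each weight separately, then it is so jointly in the variable and the weights. For two functions, at least one of which has a single-valued proximal point mapping, $C^{k+n}$ smoothness on $\mathbb R^n$ at an explicit finite number of weights forces joint $C^k$ smoothness on $\mathbb R^n\times(0,1)$. For such a pair, the set of weights in $(0,1)$ at which the average is $C^\infty$ is either finite or the whole interval.

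**Key words.** proximal average, Moreau envelope, prox-bounded function, higher-order sensitivity analysis, separate and joint smoothness

**AMS subject classifications.** Primary: 26B25, 90C31; Secondary: 49J52, 26B05, 26E05

## 1. Introduction.

The functions to be averaged below are proper functions from $\mathbb R^n$ to $(-\infty,\infty]$. We write $q(x)=|x|^2$ and abbreviate lower semicontinuous to lsc. The class $C^{1+}$ consists of the functions with a locally Lipschitz gradient, and $C^\omega$ of the real analytic functions.

For $r>0$, the Moreau envelope and the proximal point mapping of $f$ are
$$e_rf(x):=\inf_y\Big\{f(y)+\frac r2|y-x|^2\Big\},\qquad P_rf(x):=\operatorname*{argmin}_y\Big\{f(y)+\frac r2|y-x|^2\Big\}.$$
The function $f$ is prox-bounded if $e_rf$ is finite somewhere for some $r$. The infimum of these $r$ is its threshold.

Bauschke, Lucet, and Trienis [1] used the proximal average to deform one convex function continuously into another. Hare [6] expressed this average through Moreau envelopes and enlarged the outer prox-parameter. The result is the NC-proximal average
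$$\mathcal{PA}_r(x,\lambda):=-e_{r+\lambda(1-\lambda)}\big(-(1-\lambda)e_rf_0-\lambda e_rf_1\big)(x),\tag{1}$$
for which he proved the following stability theorem.

**Theorem 1.1** (see [6, Thm. 4.6]). *Let $f_0,f_1$ be proper, lsc, and prox-bounded. Assume that, for large $r$, the mappings $P_rf_0,P_rf_1$ are single-valued and Lipschitz, and that $\lambda P_rf_0+(1-\lambda)P_rf_1-I$ has Lipschitz constant at most $1$. Then, for large $r$ and $\lambda\in(0,1)$, the function $\mathcal{PA}_r$ is $C^{1+}$ in $x$, and both $\mathcal{PA}_r$ and $\nabla_x\mathcal{PA}_r$ are locally Lipschitz in $\lambda$.*

Hare and Planiden [7] extended this theorem to finite families, with analogous hypotheses and conclusions. Chen, Wang, and Planiden [4] studied the average with equal inner and outer prox-parameters, proving epi-continuity in the weight and giving conditions for differentiability. The smoothness in $x$ in Theorem 1.1 is the effect discovered by Lasry and Lions [10]. In fact, strong convexity gives all three conclusions without the Lipschitz hypotheses (Lemma 2.3). That elementary observation is our starting point, and we claim no novelty for it.

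These results stop at Lipschitz continuity of first derivatives, and there are obstacles to going further. The average of two convex functions need not be twice differentiable (Example 4.8). Smoothness of the data is not inherited either. Kiselman [9] found convex polynomials whose infimal convolution is not $C^7$, Boman [2] found a greater loss for $C^\infty$ data, and Kiselman's example carries over to (1). On the other hand, the average can be analytic when neither envelope $e_rf_i$ is twice differentiable (Example 4.9).

We show that the dependence on the weights is nevertheless as regular as the dependence on $x$, at every order. Theorem 4.5 concerns $m+1$ proper, lsc, prox-bounded functions, any $r$ above their thresholds, and strictly positive weights. It has four parts.

- After integration against a test function in $x$, the first derivatives of $\mathcal{PA}_r$ are $C^\infty$ in $\lambda$. The $j$th derivative in $\lambda$ is controlled by $j-1$ derivatives of the test function in $L^1$. For the gradient, the case $j=1$ is the last conclusion of Theorem 1.1.
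- On any open set, $C^k$, $C^\infty$, or $C^\omega$ smoothness in $x$ for each fixed $\lambda$ implies the same smoothness jointly. No uniformity in $\lambda$ is assumed.
- Suppose all but at most one of the mappings $P_rf_i$ are single-valued. Then $C^{k+mn}$ smoothness on $\mathbb R^n$ at sufficiently many weights in general position implies joint $C^k$ smoothness at all positive weights. Finitely many weights suffice.
- Analyticity on $\mathbb R^n$ for an open set of weights implies joint analyticity at all positive weights.

The main step is to prove that, along suitable curves, the derivatives in $x$ are rational functions of $\lambda$ with controlled degrees and denominators. Several of the tools are classical. The curves are a nonsmooth version of the characteristics of the homogeneous Monge–Ampère equation, which the Legendre transform linearizes (see Semmes [15]). Their construction combines the structure of Hessians of constant rank (Hartman and Nirenberg [8]) with the idea of an active manifold (Lewis [11]). The polynomial Jacobian in Proposition 4.1 also underlies the Steiner formulas of Colesanti and Hug [5]. The analytic case uses the polynomial growth argument from the theory of separately analytic functions (see Siciak [16]). The covering argument in Proposition 4.4 goes back to Morse [12].

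Section 2 defines the average and its characteristics. Section 3 computes derivatives along characteristics. Section 4 proves the stability theorem and gives examples, and section 5 lists the questions that remain open.

## 2. The NC-proximal average and its characteristics.

The notation and hypotheses of the next definition remain in force throughout.

**Definition 2.1** (NC-proximal average). Let $f_0,\dots,f_m$, $m\ge1$, be proper, lsc, and prox-bounded, and let $r>0$ exceed all their thresholds. For $\lambda\in\mathbb R^m$ put $\lambda_0:=1-\lambda_1-\dots-\lambda_m$. Let $\Lambda$ be the open simplex on which $\lambda_0,\dots,\lambda_m>0$, and let $\delta(\lambda):=\sum_{0\le i<j\le m}\lambda_i\lambda_j$. Then
$$\mathcal{PA}_r(x,\lambda):=-e_{r+\delta(\lambda)}\Big(-\sum_{i=0}^m\lambda_ie_rf_i\Big)(x).$$

For $m=1$ this is (1). In general it is the average of [7] for this choice of $\delta$. We work only on $\Lambda$. At the $i$th vertex, the average equals $f_i$ whenever $f_i+\frac r2q$ is convex [7, Prop. 2.3]. By a *slice* of a function of $(x,\lambda)$ we mean its restriction to a fixed $\lambda$.

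Put
$$g_i:=\tfrac r2q-e_rf_i,\quad t_i(\lambda):=\lambda_i\quad(0\le i\le m),\qquad g_{m+1}:=\tfrac12q,\quad t_{m+1}(\lambda):=\delta(\lambda).$$
Each $g_i$ is finite and convex, and
$$\partial g_i(y)=r\operatorname{conv}P_rf_i(y)\qquad(0\le i\le m);\tag{2}$$
see [14, Thm. 1.25 and Ex. 10.32]. Define
$$h_\lambda:=\sum_{i=0}^{m+1}t_i(\lambda)g_i,\qquad F(p,\lambda):=\sup_y\{\langle p,y\rangle-h_\lambda(y)\},\qquad s(\lambda):=r+\delta(\lambda).$$
Expanding the square in the outer envelope gives
$$\mathcal{PA}_r(x,\lambda)=F(s(\lambda)x,\lambda)-\tfrac12s(\lambda)|x|^2.\tag{3}$$
The map $(x,\lambda)\mapsto(s(\lambda)x,\lambda)$ is an analytic diffeomorphism that preserves slices. Thus smoothness statements for $F$ and for $\mathcal{PA}_r$ are equivalent.

The function $h_\lambda$ is strongly convex with modulus $\delta(\lambda)$. Hence the supremum defining $F$ is attained at a unique point $Y(p,\lambda)$, characterized by $p\in\partial h_\lambda(Y(p,\lambda))$.

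**Definition 2.2** (characteristic). A *characteristic* is a tuple $z=(y,p_0,\dots,p_m)$ with $p_i\in\partial g_i(y)$. With $p_{m+1}:=y$, its curve is
$$p_z(\lambda):=\sum_{i=0}^{m+1}t_i(\lambda)p_i.$$
We say that $z$ *passes through* $(p,\lambda)$ if $p_z(\lambda)=p$.

By the subdifferential sum rule, some characteristic passes through every point of $\mathbb R^n\times\Lambda$. Moreover, for all $\lambda\in\Lambda$,
$$Y(p_z(\lambda),\lambda)=y,\qquad F(p_z(\lambda),\lambda)=\langle p_z(\lambda),y\rangle-h_\lambda(y).\tag{4}$$
The last expression is a polynomial in $\lambda$ of degree at most $2$.

**Lemma 2.3** (first-order stability). *The characteristics that meet a compact subset of $\mathbb R^n\times\Lambda$ form a compact set. The mapping $Y$ is locally Lipschitz, and $F$ is $C^{1+}$ on $\mathbb R^n\times\Lambda$, with*
$$\nabla_pF=Y,\qquad \partial_{\lambda_a}F=-\sum_{i=0}^{m+1}(\partial_{\lambda_a}t_i)\,g_i(Y).\tag{5}$$

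*Proof.* For $v\in\partial h_\lambda(0)$, strong monotonicity gives $|Y(p,\lambda)|\le|p-v|/\delta(\lambda)$. So $Y$ is locally bounded. The first assertion follows because each $\partial g_i$ is locally bounded and has a closed graph.

Let $z$ pass through $(p,\lambda)$. By (4) and strong monotonicity,
$$|Y(\tilde p,\tilde\lambda)-Y(p,\lambda)|\le\frac{|\tilde p-p_z(\tilde\lambda)|}{\delta(\tilde\lambda)}\le C(|\tilde p-p|+|\tilde\lambda-\lambda|)$$
on compact sets. Danskin's theorem gives (5), and both right-hand sides are locally Lipschitz. ∎

We shall also use a comparison between different weights. Put $\gamma(\lambda,\mu):=\max_it_i(\lambda)/t_i(\mu)$, which is at least $1$. For positive semidefinite matrices $M_i$ of order at most $n$,
$$\det\sum_it_i(\lambda)M_i\le\gamma(\lambda,\mu)^n\det\sum_it_i(\mu)M_i.\tag{6}$$

## 3. Derivatives along characteristics.

Let $\mathcal D$ be the set of polynomials $\Delta$ on $\mathbb R^m$ of degree at most $2n$ that equal $1$ at the barycenter of $\Lambda$ and satisfy
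$$\Delta(\lambda)\le\gamma(\lambda,\mu)^n\Delta(\mu)\qquad(\lambda,\mu\in\Lambda).$$
On each compact subset of $\Lambda$, these polynomials are uniformly bounded above and away from zero. In particular, $\mathcal D$ is compact. Whenever the derivative exists, write
$$T_j(z,\lambda):=\nabla_p^jF(p_z(\lambda),\lambda).$$

**Definition 3.1** (regular characteristic). Let $k\in\{2,3,\dots,\infty\}$. A characteristic $z$ is *$k$-regular* if

i. $F(\cdot,\lambda)$ is $C^k$ near $p_z(\lambda)$ for every $\lambda\in\Lambda$, and

ii. there is $\Delta\in\mathcal D$ such that $\Delta^{2j}T_j(z,\cdot)$ is a polynomial of degree at most $6nj$ for each integer $j$ with $1\le j\le k$.

A smooth slice of $F$ may have a singular Hessian on a large set, and the $g_i$ may be nondifferentiable at the corresponding points. The next result shows that regular characteristics are still dense.

**Proposition 3.2** (density of regular characteristics). *Let $k\in\{2,3,\dots,\infty\}$, let $O\subset\mathbb R^n$ be open, and let $\mu^0,\dots,\mu^m\in\Lambda$ be affinely independent. Suppose that $F(\cdot,\mu^a)$ is $C^k$ near $p_z(\mu^a)$ for every $a$ and every characteristic $z$ with $p_z(\mu^0)\in O$. Then the points $p_z(\mu^0)\in O$ with $z$ $k$-regular are dense in $O$.*

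*Proof.* Write $\mu=\mu^0$. The slice $F(\cdot,\mu)$ is $C^k$ on $O$. The rank of its Hessian is lower semicontinuous, hence locally constant on a dense open subset of $O$. Fix $p^\circ$ in that subset and let $\ell$ be the rank there. It suffices to prove density near $p^\circ$. The cases $\ell=0$ and $\ell=n$ are included below by omitting the variables that are absent.

*Step 1: an active manifold.* After permuting coordinates, write $p=(p',p'')\in\mathbb R^\ell\times\mathbb R^{n-\ell}$ with $\nabla^2_{p'p'}F(p^\circ,\mu)$ invertible. Then
$$p\mapsto(u,p''),\qquad u:=\nabla_{p'}F(p,\mu),$$
is a $C^{k-1}$ diffeomorphism from a neighborhood of $p^\circ$ onto a product $B'\times B''$ of open balls.

The function $G(u,p''):=\langle u,p'\rangle-F(p,\mu)$ has gradient $(p',-\nabla_{p''}F)$, so it is $C^k$. Its Hessian in $p''$ is minus the Schur complement of $\nabla^2_{p'p'}F$ in $\nabla_p^2F$. This vanishes because the rank is $\ell$. Therefore
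$$G(u,p'')=H(u)-\langle\eta(u),p''\rangle$$
with $H$ and $\eta$ of class $C^k$ on $B'$. Setting $\sigma(u):=(u,\eta(u))$, we obtain
$$Y(p,\mu)=\sigma(u),\qquad h_\mu(\sigma(u))=H(u).$$

Each $g_i$ is locally a supremum of affine functions with bounded slopes, so $g_i\circ\sigma$ is locally semiconvex. The combination $\sum_it_i(\mu)\,g_i\circ\sigma=H$ is $C^2$ and has positive coefficients. Hence each $g_i\circ\sigma$ is also locally semiconcave, and so it is $C^{1+}$ [3, Cor. 3.3.8]. Thus $H_\lambda:=h_\lambda\circ\sigma$ is $C^{1+}$ for every $\lambda$.

If $p\in\partial h_\lambda(\sigma(u))$, then $u$ minimizes $H_\lambda-\langle p,\sigma\rangle$. Consequently,
$$p'=\nabla H_\lambda(u)-\nabla\eta(u)^Tp''.\tag{7}$$

*Step 2: choice of the characteristic.* Let $C_i(u)$ be the subdifferential of $g_i(u,\cdot)$ at $\eta(u)$. It is the projection of $\partial g_i(\sigma(u))$ onto $\mathbb R^{n-\ell}$ [13, Thm. 23.9]. The corresponding subdifferential of $h_\lambda(u,\cdot)$ is $C^\lambda(u):=\sum_it_i(\lambda)C_i(u)$.

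For each fixed direction, the support function of $C_i(u)$ is upper semicontinuous in $u$. It is therefore continuous on a residual subset of $B'$. Using a countable dense set of directions, we obtain a dense set of points $\bar u\in B'$ at which every $C_i$ is continuous in the Hausdorff metric.

Fix such a point $\bar u$ and any $c\in B''$. Step 1 gives $B''\subset C^\mu(\bar u)$, so $c$ is an interior point of $C^\mu(\bar u)$. The relative interior of a sum of convex sets is the sum of their relative interiors [13, Cor. 6.6.2]. Hence
$$c=\sum_it_i(\mu)c_i\quad\text{with }c_i\in\operatorname{ri}C_i(\bar u).$$
Choose $p_i\in\partial g_i(\sigma(\bar u))$ with $p_i''=c_i$, and let $z:=(\sigma(\bar u),p_0,\dots,p_m)$. By (7), $p_z(\mu)$ is the point with coordinates $(\bar u,c)$ in the chart of Step 1. These points are dense near $p^\circ$, so it remains to show that $z$ is $k$-regular.

*Step 3: the manifold is active for every weight.* Fix $\lambda\in\Lambda$. The sets $C^\lambda(\bar u)$ and $C^\mu(\bar u)$ have the same dimension, so $p_z(\lambda)''=\sum_it_i(\lambda)c_i$ is an interior point of $C^\lambda(\bar u)$. By convexity and Hausdorff continuity, $p''\in C^\lambda(u)$ for all $(u,p'')$ near $(\bar u,p_z(\lambda)'')$.

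Let $p$ be near $p_z(\lambda)$ and write $Y(p,\lambda)=(u,y'')$. By Lemma 2.3, $u$ is near $\bar u$. Thus $p''$ is a subgradient of the strictly convex function $h_\lambda(u,\cdot)$ at both $y''$ and $\eta(u)$, which forces $y''=\eta(u)$. Hence, near $p_z(\lambda)$,
$$Y(p,\lambda)=\sigma(u_\lambda(p))$$
for a continuous map $u_\lambda$, and (7) holds with $u=u_\lambda(p)$.

*Step 4: smoothness along the manifold.* Take $\lambda=\mu^a$. Then $u_\lambda$ is $C^{k-1}$ near $p_z(\lambda)$. Fix $p''=p_z(\lambda)''$. By (7), the map $p'\mapsto u_\lambda(p',p'')$ has a Lipschitz left inverse, so its Jacobian is invertible. By the inverse function theorem, the right-hand side of (7) is $C^{k-1}$ in $u$. Thus $H_{\mu^a}$ is $C^k$ near $\bar u$.

The function $g_{m+1}\circ\sigma=\frac12|\sigma|^2$ is $C^k$, and the matrix $(\mu^a_i)_{0\le a,i\le m}$ is invertible. It follows that every $g_i\circ\sigma$ is $C^k$ near $\bar u$.

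*Step 5: rationality.* Let $\lambda\in\Lambda$ again be arbitrary, and put
$$\Phi(u,p,\lambda):=H_\lambda(u)-\langle p,\sigma(u)\rangle,\qquad M:=\nabla_u^2\Phi.$$
At $(\bar u,p_z(\lambda),\lambda)$, the matrix $M$ equals
$$M(\lambda)=\sum_it_i(\lambda)M_i,\qquad M_i:=\nabla^2\big(g_i\circ\sigma-\langle p_i,\sigma\rangle\big)(\bar u).$$
Each $M_i$ is positive semidefinite because $\bar u$ minimizes the function being differentiated. The matrix $M_{m+1}=\nabla\sigma(\bar u)^T\nabla\sigma(\bar u)$ is positive definite. So $M(\lambda)$ is positive definite, and by (6) a positive multiple $\Delta$ of $\det M(\lambda)$ belongs to $\mathcal D$. For $\ell=0$ take $\Delta=1$.

Equation (7) says that $\nabla_u\Phi(u_\lambda(p),p,\lambda)=0$. By the implicit function theorem, $F(\cdot,\lambda)$ is $C^k$ near $p_z(\lambda)$, with
$$\nabla u_\lambda=M^{-1}\nabla\sigma^T,\qquad\nabla_p^2F=\nabla\sigma\,M^{-1}\nabla\sigma^T.$$
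Differentiate repeatedly in $p$, using $\partial(M^{-1})=-M^{-1}(\partial M)M^{-1}$. By induction, for $2\le j\le k$, each entry of $\nabla_p^jF$ is a linear combination of products of

- derivatives of $\sigma$ of order at most $j$,
- at most $2j-3$ entries of $M^{-1}$, and
- at most $j-2$ derivatives of $\Phi$ in $u$, of orders between $3$ and $j$.

Indeed, one differentiation adds at most two factors of the second kind and one of the third kind.

At $(\bar u,p_z(\lambda),\lambda)$, the derivatives of $\sigma$ do not depend on $\lambda$, and those of $\Phi$ are polynomials in $\lambda$ of degree at most $2$. The entries of $\Delta M^{-1}$ are polynomials of degree at most $2n$. Hence $\Delta^{2j}T_j(z,\cdot)$ is a polynomial of degree at most $4nj+2j\le6nj$. For $j=1$ the same conclusion follows from (4). ∎

## 4. Stability of the NC-proximal average.

We begin with the estimate that requires no smoothness assumption.

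**Proposition 4.1** (averaged stability). *Let $v$ be a first-order partial derivative of $\mathcal{PA}_r$, in $x$ or in $\lambda$. For every $\varphi\in C_c^\infty(\mathbb R^n)$, the function $\lambda\mapsto\int\varphi(x)v(x,\lambda)\,dx$ is $C^\infty$ on $\Lambda$. Given compact sets $K\subset\mathbb R^n$ and $L\subset\Lambda$ and a multi-index $\alpha\ne0$, there is a constant $C$ such that*
$$\Big|\partial_\lambda^\alpha\int\varphi(x)v(x,\lambda)\,dx\Big|\le C\sum_{|\beta|\le|\alpha|-1}\|\partial^\beta\varphi\|_{L^1}\tag{8}$$
*for all $\lambda\in L$ and all $\varphi$ supported in $K$.*

*Proof.* Put $y(x,\lambda):=Y(s(\lambda)x,\lambda)$. By (3) and (5), $v$ is a finite sum of terms $a(x,\lambda)\,b(y(x,\lambda))$, with $a$ a polynomial and $b$ locally Lipschitz. Powers of $x$ can be absorbed into $\varphi$, and powers of $\lambda$ are handled by the Leibniz rule. So it suffices to treat
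$$I(\lambda):=\int\varphi(x)\,b(y(x,\lambda))\,dx.$$

Suppose first that $b$ and the $g_i$ are smooth. Then $X_\lambda:=\nabla h_\lambda/s(\lambda)$ is a diffeomorphism with inverse $y(\cdot,\lambda)$. Write $A_\lambda:=\nabla^2h_\lambda$. Differentiating $X_\lambda(y(x,\lambda))=x$ gives $\partial_{\lambda_a}y=-sA_\lambda^{-1}\partial_{\lambda_a}X_\lambda$. The substitution $x=X_\lambda(y)$ then yields
$$\partial_{\lambda_a}I=-s^{1-n}\int\varphi(X_\lambda(y))\,\big\langle\nabla b(y),\ (\operatorname{adj}A_\lambda(y))\,\partial_{\lambda_a}X_\lambda(y)\big\rangle\,dy,\tag{9}$$
where $\operatorname{adj}$ denotes the adjugate.

Let $L'\subset\Lambda$ be a compact neighborhood of $L$. For $\lambda\in L$ and $\mu\in L'$, inequality (6) gives
$$|\operatorname{adj}A_\mu(y)|\le\frac{\det A_\mu(y)}{\delta(\mu)}\le C\det A_\lambda(y).$$
The adjugate is a polynomial in the weights of degree at most $2n$. By equivalence of norms on such polynomials, each of its derivatives at $\lambda$ is also bounded by $C\det A_\lambda(y)$.

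On the support of the integrand in (9), $y$ stays in a bounded set. There $\nabla b$ and the $\lambda$-derivatives of $X_\lambda$ are bounded in terms of local Lipschitz constants of $b$ and the $g_i$. Differentiate (9) another $|\alpha|-1$ times and return to the variable $x$. This proves the bound (8) for $I$.

In general, mollify $b$ and $g_0,\dots,g_m$. This preserves convexity of the $g_i$, and the local Lipschitz constants remain bounded. By strong convexity, the corresponding maps $y(x,\lambda)$ are uniformly locally bounded and converge to the original map. Hence the integrals converge to $I$, with locally uniform bounds on all their derivatives. So $I$ is $C^\infty$ and satisfies the same estimates. ∎

To pass to pointwise statements we use the standard converse of Taylor's theorem (compare [17]).

**Lemma 4.2** (converse of Taylor's theorem). *Let $G$ be a function on an open subset of a Euclidean space, and let $\varepsilon$ be nondecreasing with $\varepsilon(0+)=0$. Suppose that for each point $a$ there is a polynomial $Q_a$ of degree at most $k$ such that*
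$$|G(b)-Q_a(b)|\le|b-a|^k\varepsilon(|b-a|)\quad\text{for all }b.$$
*Then $G$ is $C^k$, and locally $|\nabla^kG(a)-\nabla^kG(b)|\le C\varepsilon(2|a-b|)$.*

*Proof.* Let $\rho=|a-b|$ be small. On the ball of radius $\rho$ about $b$ we have $|Q_a-Q_b|\le C\rho^k\varepsilon(2\rho)$. Scaling and equivalence of norms give
$$|\nabla^j(Q_a-Q_b)(b)|\le C\rho^{k-j}\varepsilon(2\rho)\qquad(0\le j\le k).$$
Put $G_j(a):=\nabla^jQ_a(a)$. Then $G_0=G$, the derivative of $G_j$ is $G_{j+1}$ for $j<k$, and $G_k$ has the stated modulus of continuity. ∎

**Proposition 4.3** (joint smoothness). *Let $W\subset\mathbb R^n\times\Lambda$ be open and let $k\in\{2,3,\dots,\infty,\omega\}$. If every slice of $F|_W$ is $C^k$, then $F$ is $C^k$ on $W$. If, in addition, $k$ is finite and $\nabla_p^kF$ is $\theta$-Hölder in $p$ locally uniformly on $W$, where $0<\theta\le1$, then all derivatives of $F$ of order $k$ are locally $\theta$-Hölder on $W$.*

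*Proof.* Choose an open ball $U\subset\mathbb R^n$, an open convex set $V$ with compact closure in $\Lambda$, and a compact set $K\subset\mathbb R^n$ such that
$$K\times\overline V\subset W,\qquad p_z(\overline V)\subset K\ \text{ for every characteristic }z\text{ meeting }\overline U\times\overline V.\tag{10}$$
By Lemma 2.3, such sets $U\times V$ cover $W$. If $W=\mathbb R^n\times\Lambda$, then $U$ and $V$ may be chosen arbitrarily. Assume first that $k\le\infty$.

*Step 1: a compact family of characteristics.* Let $\mathcal Z$ consist of the pairs $(z,\Delta)$ such that $z$ meets $\overline U\times\overline V$, $\Delta\in\mathcal D$, and, for each integer $j$ with $1\le j\le k$,
$$T_j(z,\lambda)=\frac{\Pi_j(\lambda)}{\Delta(\lambda)^{2j}}\qquad(\lambda\in\overline V)\tag{11}$$
for some polynomial $\Pi_j$ of degree at most $6nj$.

For each fixed $\lambda\in\overline V$, the value $T_j(z,\lambda)$ is continuous in $z$, by (10) and smoothness of the slice. Polynomials of bounded degree that converge pointwise on $V$ converge coefficientwise. Therefore $\mathcal Z$ is compact, and $\Pi_j$ depends continuously on $(z,\Delta)\in\mathcal Z$. It follows that $T_j$ is continuous on $\mathcal Z\times\overline V$, and each of its $\lambda$-derivatives is uniformly bounded. The same holds for $T_0$ by (4).

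Given $\mu\in V$, apply Proposition 3.2 with $O=U$, $\mu^0=\mu$, and the other $\mu^a$ in $V$. Together with compactness of $\mathcal Z$, it shows that a member of $\mathcal Z$ passes through every point of $U\times V$.

*Step 2: joint continuity of the derivatives in $p$.* Let $(p^\nu,\lambda^\nu)\to(p,\lambda)$ in $U\times V$, and choose members of $\mathcal Z$ through these points. Every subsequence has a further subsequence along which they converge. The limit characteristic $z$ passes through $(p,\lambda)$, and
$$\nabla_p^jF(p^\nu,\lambda^\nu)=T_j(z^\nu,\lambda^\nu)\to T_j(z,\lambda)=\nabla_p^jF(p,\lambda).$$
Thus $\nabla_p^jF$ is continuous on $U\times V$.

*Step 3: joint Taylor expansions.* Let $k$ be finite, and work in a small ball about an arbitrary point of $U\times V$. By Step 2, on a larger compact neighborhood $\nabla_p^kF$ has a modulus of continuity $\varepsilon$ in $p$ that is independent of $\lambda$.

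Let $(\bar p,\mu)$ and $(p,\lambda)$ be points of the ball at distance $\rho$, and choose a member of $\mathcal Z$ through $(\bar p,\mu)$. Then $|p-p_z(\lambda)|\le C\rho$. Taylor's theorem in the slice $\lambda$ gives
$$\Big|F(p,\lambda)-\sum_{j=0}^k\frac1{j!}T_j(z,\lambda)\big[(p-p_z(\lambda))^j\big]\Big|\le C\rho^k\varepsilon(C\rho).$$
By Step 1, the sum is a smooth function of $(p,\lambda)$ whose derivatives of order $k+1$ are bounded uniformly over $\mathcal Z$. Replacing it by its Taylor polynomial of degree $k$ at $(\bar p,\mu)$ adds an error of at most $C\rho^{k+1}$.

Lemma 4.2 now applies with the modulus $C(\varepsilon(C\rho)+\rho)$. This proves the assertions for finite $k$, including the Hölder assertion, and hence also the case $k=\infty$.

*Step 4: analyticity.* We use only that $F$ is $C^\infty$ on $W$ and that its slices are analytic near $K$ for $\lambda$ in some closed ball $B_0\subset V$. Take $\mathcal Z$ with $k=\infty$. The closed sets
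$$\{\lambda\in B_0:\ |\nabla_p^jF(p,\lambda)|\le A^{j+1}j!\ \text{ for all }p\in K,\ j\ge1\},\qquad A=1,2,\dots,$$
cover $B_0$. By Baire's theorem, one of them contains a cube $B$. Thus $|\Pi_j|\le A_1^{j+1}j!$ on $B$, uniformly over $\mathcal Z$.

Since $\mathcal D$ is compact, there is a bounded neighborhood $\Omega$ of $\overline V$ in $\mathbb C^m$ on which its members are uniformly bounded away from zero in modulus. By Bernstein's growth inequality, applied in each coordinate, every polynomial $\Pi$ satisfies
$$\sup_\Omega|\Pi|\le A_2^{\deg\Pi}\sup_B|\Pi|,$$
where $A_2$ depends only on $B$ and $\Omega$. Since $\deg\Pi_j\le6nj$, formula (11) extends $T_j(z,\cdot)$ holomorphically to $\Omega$, with
$$|T_j(z,\lambda)|\le A_3^{j+1}j!\qquad(\lambda\in\Omega).\tag{12}$$

In particular, $|\nabla_p^jF|\le A_3^{j+1}j!$ throughout $U\times V$. Given $(\bar p,\mu)\in U\times V$ and a member of $\mathcal Z$ through it, we therefore have
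$$F(p,\lambda)=\sum_{j=0}^\infty\frac1{j!}T_j(z,\lambda)\big[(p-p_z(\lambda))^j\big]$$
near $(\bar p,\mu)$. By (12), this series converges uniformly on a complex neighborhood of that point. Hence $F$ is analytic on $U\times V$. ∎

We next transfer smoothness to weights at which none is assumed. Call a set $S\subset\Lambda$ *$D$-determining* if no nonzero polynomial of degree at most $D$ vanishes identically on $S$. Such a set contains a finite $D$-determining subset. For $m=1$, any $D+1$ distinct weights form one.

**Proposition 4.4** (propagation of smoothness). *Suppose that all but at most one of $P_rf_0,\dots,P_rf_m$ are single-valued. Let $2\le k<\infty$ and $N:=k+mn$. If $F(\cdot,\lambda)$ is $C^N$ on $\mathbb R^n$ for all $\lambda$ in a $12nN$-determining set $S$, then $F$ is $C^k$ on $\mathbb R^n\times\Lambda$.*

*Proof.* We may take $S$ finite. By Proposition 4.3, it suffices to fix $\mu\in\Lambda$ and prove that $F(\cdot,\mu)$ is $C^k$.

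*Step 1: regular characteristics are dense.* A point $(p,\lambda)$ determines $y=Y(p,\lambda)$. By (2), $y$ determines all but at most one of the $p_i$, and the equation $p_z(\lambda)=p$ determines the remaining one. Thus exactly one characteristic $z(p,\lambda)$ passes through $(p,\lambda)$. By the compactness in Lemma 2.3, it depends continuously on $p$.

The set $S$ lies in no hyperplane, so it contains $m+1$ affinely independent points. Proposition 3.2, with $O=\mathbb R^n$, now shows that the $N$-regular characteristics are dense among all characteristics.

*Step 2: interpolation of Taylor remainders.* Let $z,\tilde z$ be $N$-regular characteristics in a bounded set, with denominators $\Delta,\tilde\Delta$. For $0\le j\le N$, put
$$R_j(\lambda):=T_j(\tilde z,\lambda)-\sum_{i=0}^{N-j}\frac1{i!}T_{j+i}(z,\lambda)\big[(p_{\tilde z}(\lambda)-p_z(\lambda))^i\big].$$
Each $\Delta^{2N}T_i(z,\cdot)$ with $i\le N$ is a polynomial of degree at most $6nN$. So $(\Delta\tilde\Delta)^{2N}R_j$ is a polynomial of degree at most $6nN+4nN+2N\le12nN$.

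On polynomials of this degree, the maximum modulus over $S$ is a norm. The denominators are uniformly bounded above and below on $S\cup\{\mu\}$. Taylor's theorem for the finitely many slices in $S$ therefore gives
$$|R_j(\mu)|\le C\max_{\lambda\in S}|R_j(\lambda)|\le|z-\tilde z|^{N-j}\varepsilon(|z-\tilde z|),\tag{13}$$
with $\varepsilon$ nondecreasing and $\varepsilon(0+)=0$. The same interpolation argument bounds $T_j(z,\mu)$.

It follows from (13) that $T_j(\cdot,\mu)$ is uniformly continuous on bounded sets of regular characteristics. It thus extends continuously to all characteristics, and the bound on $R_j(\mu)$ persists. Let $F_j(p)$ be the value of this extension at $z(p,\mu)$. Each $F_j$ is continuous, and $F_0=F(\cdot,\mu)$.

For $j<k$ we have $N-j\ge mn+1$. Hence, for $p,\tilde p$ in a bounded set and with $z=z(p,\mu)$, $\tilde z=z(\tilde p,\mu)$,
$$|F_j(\tilde p)-F_j(p)-F_{j+1}(p)[\tilde p-p]|\le C|\tilde p-p|^2+C|z-\tilde z|^{mn+1}\varepsilon(|z-\tilde z|).\tag{14}$$

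*Step 3: a covering argument.* We have no bound for $|z-\tilde z|$ by a power of $|p-\tilde p|$, so (14) does not immediately give differentiability. Instead we sum it over a suitable partition of a segment.

Fix $p,e\in\mathbb R^n$. For $\tau\in[0,1]$, let $z(\tau):=z(p+\tau e,\mu)$ and
$$\zeta(\tau):=(\tau,p_1(\tau),\dots,p_m(\tau))\in\mathbb R^{mn+1}.$$
The component $y(\tau)$ is Lipschitz by Lemma 2.3. The component $p_0(\tau)$ is a fixed affine function of $y(\tau)$ and $\zeta(\tau)$. Therefore
$$|z(\tau)-z(\tilde\tau)|\le C|\zeta(\tau)-\zeta(\tilde\tau)|.$$

For small $\rho>0$, cover the compact image of $\zeta$ by at most $C\rho^{-(mn+1)}$ open balls of radius $\rho$. Set $\tau_0:=0$. Given $\tau_a<1$, choose a ball containing $\zeta(\tau_a)$, and let $\tau_{a+1}$ be the supremum of the times at which $\zeta$ lies in that ball. By continuity,
$$\tau_{a+1}>\tau_a,\qquad|\zeta(\tau_{a+1})-\zeta(\tau_a)|\le2\rho.$$
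If $\tau_{a+1}<1$, then $\zeta$ stays outside that ball from time $\tau_{a+1}$ onward. No ball is used twice, so the construction reaches $1$ in at most $C\rho^{-(mn+1)}$ steps. Each step has length at most $2\rho$.

Summing (14) over this partition gives
$$\Big|F_j(p+e)-F_j(p)-\sum_a(\tau_{a+1}-\tau_a)F_{j+1}(p+\tau_ae)[e]\Big|\le C\rho+C\varepsilon(C\rho).$$
Letting $\rho\to0$, we obtain
$$F_j(p+e)-F_j(p)=\int_0^1F_{j+1}(p+\tau e)[e]\,d\tau\qquad(j<k).$$
Thus $F_j$ is $C^1$ with derivative $F_{j+1}$ for $j<k$, and $F(\cdot,\mu)$ is $C^k$. ∎

We can now state the main theorem.

**Theorem 4.5** (higher-order stability of $\mathcal{PA}_r$). *Let $f_0,\dots,f_m$ be proper, lsc, and prox-bounded on $\mathbb R^n$, and let $r>0$ exceed all their thresholds. Then $\mathcal{PA}_r$ is $C^{1+}$ on $\mathbb R^n\times\Lambda$, and the following hold.*

i. *Every first-order partial derivative of $\mathcal{PA}_r$, integrated in $x$ against a function in $C_c^\infty(\mathbb R^n)$, is $C^\infty$ on $\Lambda$ and satisfies (8).*

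ii. *Let $W\subset\mathbb R^n\times\Lambda$ be open and let $k\in\{2,3,\dots,\infty,\omega\}$. Then $\mathcal{PA}_r$ is jointly $C^k$ on $W$ if and only if it is $C^k$ in $x$ on $W$ for each fixed $\lambda$. If this holds with $k$ finite, and $\nabla_x^k\mathcal{PA}_r$ is $\theta$-Hölder in $x$ locally uniformly on $W$ for some $\theta\in(0,1]$, then all derivatives of order $k$ are locally $\theta$-Hölder in $(x,\lambda)$.*

iii. *Suppose that all but at most one of the $P_rf_i$ are single-valued, and let $2\le k<\infty$. If $\mathcal{PA}_r(\cdot,\lambda)$ is $C^{k+mn}$ on $\mathbb R^n$ for all $\lambda$ in a $12n(k+mn)$-determining set, then $\mathcal{PA}_r$ is $C^k$ on $\mathbb R^n\times\Lambda$.*

iv. *If $\mathcal{PA}_r(\cdot,\lambda)$ is analytic on $\mathbb R^n$ for all $\lambda$ in a nonempty open subset of $\Lambda$, then $\mathcal{PA}_r$ is analytic on $\mathbb R^n\times\Lambda$.*

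*Proof.* In view of (3), the first assertion is Lemma 2.3, and parts i–iii are Propositions 4.1, 4.3, and 4.4.

For iv, fix a weight $\lambda$ with an analytic slice. Suppose some $\partial g_i(y)$ contains two points. Then $\partial h_\lambda(y)$ contains a segment, on which $F(\cdot,\lambda)$ is affine by (4). By analyticity, it is affine on the whole line through that segment. This contradicts the bound
$$F(p,\lambda)\ge R|p|-\max_{|y|\le R}h_\lambda(y),$$
which holds for every $R>0$. Hence every $P_rf_i$ is single-valued, by (2).

A nonempty open set is $D$-determining for all $D$, so iii shows that $F$ is $C^\infty$ on $\mathbb R^n\times\Lambda$. Now apply Step 4 of Proposition 4.3 with $W=\mathbb R^n\times\Lambda$, with $B_0$ inside the given open set of weights, and with $U$ and $V$ arbitrarily large. ∎

**Corollary 4.6** (two functions). *Let $m=1$, and suppose that $P_rf_0$ or $P_rf_1$ is single-valued. Then either $\mathcal{PA}_r$ is $C^\infty$ on $\mathbb R^n\times(0,1)$, or $\mathcal{PA}_r(\cdot,\lambda)$ is $C^\infty$ on $\mathbb R^n$ for only finitely many $\lambda\in(0,1)$.*

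*Proof.* An infinite subset of $(0,1)$ is $D$-determining for every $D$. Apply part iii for each $k$. ∎

**Remark 4.7.** If all the $P_rf_i$ are single-valued and locally Lipschitz, as in Theorem 1.1, a simpler argument gives more than part iii. In that case $\nabla h_\lambda$ and $Y(\cdot,\lambda)$ are mutually inverse locally Lipschitz maps. So a slice is $C^k$ exactly when $h_\lambda$ is. By the implicit function theorem, joint $C^k$ smoothness is then equivalent to $C^k$ smoothness at $m+1$ affinely independent weights, and also to $C^k$ smoothness of every $e_rf_i$. Example 4.9 shows that the last equivalence fails without the Lipschitz assumption.

The first example shows that the order in (8) is optimal, even for convex functions.

**Example 4.8** (sharpness of (8)). Let $n=m=1$, and let $f_0$ and $f_1$ be the indicator functions of $[0,\infty)$ and $\{1\}$. Then
$$h_\lambda'(y)=(1-\lambda)ry_++\lambda r+\delta(\lambda)y.$$
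Inverting this relation gives
$$\nabla_x\mathcal{PA}_r(x,\lambda)=a(x,\lambda)+c(\lambda)(x-\xi(\lambda))_+,\qquad\xi(\lambda):=\frac{\lambda r}{s(\lambda)},$$
with $a$ and $c$ smooth, $c\ne0$, and $\xi'=r(r+\lambda^2)/s^2>0$. Along the curve $x=\xi(\lambda)$, the gradient is differentiable in neither $x$ nor $\lambda$.

Fix $\bar\lambda\in(0,1)$, $j\ge2$, and a test function $\psi$ with $\psi^{(j-2)}(0)\ne0$. Put $\varphi_\rho(x):=\psi((x-\xi(\bar\lambda))/\rho)$. As $\rho\to0$, the $j$th derivative of $\int\varphi_\rho\nabla_x\mathcal{PA}_r\,dx$ at $\bar\lambda$ equals
$$c(\bar\lambda)\,\xi'(\bar\lambda)^j\,\psi^{(j-2)}(0)\,\rho^{2-j}+O(\rho^{3-j}).$$
On the other hand, $\sum_{i\le j-2}\|\varphi_\rho^{(i)}\|_{L^1}=O(\rho^{3-j})$. Thus $|\alpha|-1$ cannot be replaced by $|\alpha|-2$ in (8).

The second example shows why parts ii–iv are stated in terms of slices, rather than in terms of the $f_i$ or their envelopes.

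**Example 4.9** (polynomial data). Let $n=m=1$ and fix $r>0$. First take $f_i(x)=\frac{a_i}4x^4-\frac r2x^2$ with $a_i>0$. Then $P_rf_i(y)=(ry/a_i)^{1/3}$ is not Lipschitz, and $e_rf_i$ is not twice differentiable at $0$. With $y=w^3$, the equation $p=h_\lambda'(y)$ reads
$$p=bw+\delta w^3,\qquad b>0.$$
Thus $w$, and hence $Y$, is analytic in $p$. The average is analytic on $\mathbb R\times(0,1)$.

Now replace $f_1$ by $\frac16x^6-\frac r2x^2$, following Kiselman [9]. With $y=w^{15}$, the equation becomes $p=bw^3+cw^5+\delta w^{15}$, where $b,c>0$. Therefore
$$Y(p,\lambda)=(p/b)^5-5(c/b)(p/b)^{17/3}+o(|p|^{17/3}).$$
No slice with $\lambda\in(0,1)$ is $C^7$, although the average equals the polynomial $f_i$ at $\lambda=i$.

## 5. Conclusions.

The Lipschitz dependence on the weight in Theorem 1.1 is the first of a sequence of estimates, valid to all orders for proper, lsc, prox-bounded functions. At positive weights, $C^k$, $C^\infty$, or analytic smoothness of the slices on an open set is automatically joint smoothness. Both facts rest on the polynomial dependence of $h_\lambda$ on $\lambda$ and on the comparison (6), which keeps the resulting denominators under control.

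Part iii of Theorem 4.5 is less complete than the other parts. We have proved it only when at most one proximal point mapping is multivalued. This assumption makes the characteristic through each point unique, and we do not know whether it can be removed. We also do not claim that the loss of $mn$ derivatives or the degree $12n(k+mn)$ is optimal. In particular, we do not know whether the finite set in Corollary 4.6 has a size bounded in terms of $n$ alone.
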